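# Geometry of Class-Wise Temperatures: A Logarithmic Law for Rebalancing Long-Tailed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive methods for long-tailed data often give head classes a higher temperature than tail classes. However, the theory of optimal contrastive representations assumes one shared temperature. We ask what class-wise temperatures do to the optimum, and whether they alone can undo a long tail. We show that the schedule $1/\tau_k=\text{const}-\log(N_k-1)$, where $N_k$ is the size of class $k$, does so. If no class is too large, the optimal centers form a simplex whose pairwise cosines are at most a constant times the largest class frequency in absolute value. A matching lower bound holds for every schedule in a natural range of parameters, and at low temperature the logarithmic law is necessary. We also determine how other schedules fail. For classes arranged in finitely many groups, the optimal Gram matrix converges to the covariance of a rescaled two-sided Brownian motion, with under-corrected classes on one side and over-corrected classes on the other. In particular, adjusting temperatures after rebalancing the sample sizes creates a new skew.

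## 1 Introduction

On balanced data, the supervised contrastive (SC) loss (Khosla et al., 2020) is minimized when the classes sit at the vertices of a regular simplex (Graf et al., 2021). Long-tailed data break this symmetry. For one head class and equally sized tail classes, Yi et al. (2025) showed how the tail centers approach each other and finally merge.

Their method, FeatRecon, adds synthetic features to balance the sample sizes. It also gives each class a temperature $\tau_k$ that grows with its size, and weights its loss in proportion to $\tau_k$. However, their theorems fix $\tau=1$, so the geometric effect of this second step is unknown. We therefore ask:

*Can class-wise temperatures alone rebalance long-tailed features? If so, which schedule does it, and what do the other schedules produce?*

The answer is governed by one number per class,
$$C_k=(N_k-1)e^{1/\tau_k},$$
the contribution of an anchor's own class to its softmax denominator. Size and temperature can be traded against each other through $C_k$.

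Our contributions are the following.

- We prove that making $C_k$ constant gives a nearly regular simplex. The bound is non-asymptotic, holds for every pair of classes, and allows all class sizes to differ (Theorem 1).
- We prove lower bounds for all schedules. They show when the law is necessary and when its error has the best possible order (Theorem 2).
- We find the low-temperature limit of the optimum for schedules that violate the law (Theorem 3), and apply it to a shared temperature and to FeatRecon's adjustment.

## 2 Related Work

### 2.1 Long-Tailed Recognition

Logit adjustment (Menon et al., 2021) adds log-priors to the logits of a classifier. The work closest to our question is that of Behnia et al. (2023); see also Lu et al. (2022). For cross-entropy with two class sizes, Behnia et al. show that a label-dependent temperature restores symmetry when it scales with the square root of the imbalance ratio. Their analysis concerns a max-margin limit with unnormalized features. We treat the SC loss on the sphere, at finite temperature and with many class sizes, and the resulting law is logarithmic.

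### 2.2 Contrastive Learning for Long-Tailed Data

Higher temperatures for frequent data were advocated by Kukleva et al. (2023) and learned per sample by Qiu et al. (2023). Hou et al. (2023) set class temperatures from the spread of the features. These works do not determine the optimal centers.

For a shared temperature, Behnia & Thrampoulidis (2024) reduce the SC problem to a convex program, and Vock et al. (2026) prove within-class collapse and uniqueness at every temperature. Nguyen et al. (2026) prove within-class and minority collapse for a family of contrastive losses. Our Lemma 1 is a routine extension of these reductions. Jeong et al. (2026) show that the regular simplex is not optimal for the SC loss under imbalance, and restore it exactly by changing the loss. Kini et al. (2023) restore symmetry by making the features nonnegative. We keep the loss of Yi et al. and vary only its temperatures.

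## 3 Theoretical Analysis: Temperature Can Cancel or Create Skew

### 3.1 Preliminaries

There are $K\ge4$ classes with index sets $B_k$, sizes $N_k\ge2$ and total size $N$. Class $k$ has temperature $\tau_k>0$. We write
$$\beta_k=\frac1{\tau_k},\quad \tau_-=\min_k\tau_k,\quad \tau_+=\max_k\tau_k,\quad r=\frac{\tau_+}{\tau_-},\quad p=\frac{N_{\max}}N,\quad \rho=\frac{N_{\max}-1}{N_{\min}-1}.$$
As in Yi et al. (2025), the features are free unit vectors in $\mathbb R^h$ with $h\ge K-1$, and all samples form one batch.

**Definition 1** (Temperature-adjusted SC loss; Yi et al., 2025).
$$\mathcal L=\sum_{k=1}^K\frac{\tau_k}{\tau_-}\sum_{i\in B_k}\mathcal L^{k,i},\qquad \mathcal L^{k,i}=-\frac1{N_k-1}\sum_{j\in B_k\setminus\{i\}}\log\frac{e^{\beta_k\langle z_i,z_j\rangle}}{\sum_{j'\ne i}e^{\beta_k\langle z_i,z_{j'}\rangle}}.$$

At every minimizer, each class collapses to a center $\bar z_k$, and the Gram matrix $G_{kl}=\langle\bar z_k,\bar z_l\rangle$ is unique (Lemma 1). We measure the skew by $\max_{k\ne l}|G_{kl}|$, which equals $1/(K-1)$ for a regular simplex.

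**Definition 2** (Logarithmic schedule). A schedule is *logarithmic* if $C_k=(N_k-1)e^{\beta_k}$ does not depend on $k$. Equivalently,
$$\frac1{\tau_k}=\frac1{\tau_-}-\log\frac{N_k-1}{N_{\min}-1}.\tag{1}$$

### 3.2 Optimal Representation Configuration

**Configuration under the Logarithmic Schedule.**

**Theorem 1.** *Let the schedule be logarithmic with $\tau_+\le1$, and put $\delta=\frac12(r^2+6r+1)\,p$. If $\delta\sqrt K\log(2K\rho)\le\frac14$, then the optimal centers are affinely independent and*
$$|G_{kl}|\le\delta\qquad\text{for all }k\ne l.$$

**Remark 1.** We have $r\le2$ whenever $\tau_-\log\rho\le\frac12$, and then $\delta\le8.5p$. For large $K$, the hypothesis then covers exponential profiles with $\rho$ up to $\exp(cK^{1/4})$, for an absolute constant $c>0$, because these have $p=O((1+\log\rho)/K)$. It also covers power laws $N_k\propto k^{-\alpha}$ with $\alpha<\frac12$.

Theorem 1 follows from a sharper test that applies to any schedule.

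**Proposition 1.** *For $\delta\in(0,1)$, define*
$$\kappa=\frac{(1+r)^2}{4r},\quad \sigma=\log\frac{C_{\max}+Ne^{\delta/\tau_-}}{C_{\min}+(N-N_{\max})e^{-\delta/\tau_-}},\quad \lambda=\frac18\Big(\frac\delta{\tau_-}-\frac\delta{\tau_+}+\sigma\Big)^2.$$
*The optimal centers are affinely independent, with $|G_{kl}|\le\delta$ for all $k\ne l$, provided that:*

*(A1)* $(1+\kappa)\big(rp(1+\delta)e^{\sigma/2}+\tau_+\lambda\big)<\delta$.

*(A2)* $K\tau_+\lambda<2(1-\delta)$.

**Limits for Every Schedule.** Let $W_k=C_k+N-N_k$. This is the softmax denominator of class $k$ when the centers are orthogonal.

**Theorem 2.** *Take any schedule whose optimal centers are affinely independent, and let $\delta=\max_{k\ne l}|G_{kl}|$. Let $e^{\Omega}$ be the ratio of the second largest $W_k$ to the second smallest, and let $p_2$ be the second largest class frequency. Then*
$$\delta\ge\frac{\tau_-}4\log\cosh\frac\Omega2\qquad\text{and}\qquad\delta\ge\min\Big\{\frac{p_2}{2e},\frac{\tau_-}2\Big\}.\tag{2}$$

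By the first bound, a simplex with skew $o(\tau_-)$ requires all but two of the $W_k$ to agree up to a factor $1+o(1)$. At low temperature, meaning $C_{\min}/N\to\infty$, this forces $1/\tau_k+\log(N_k-1)$ to be constant up to $o(1)$ on those classes. By the second bound, no schedule improves the order of Theorem 1 when $r$ is bounded, $p_2$ is comparable to $p$, and $p=O(\tau_-)$.

**Configuration under Other Schedules.** Divide the classes into a fixed number of groups $a=0,\dots,M$. Group $a$ has $m_a\ge2$ classes, each of size $N_a$ and temperature $\tau_a$. Consider a sequence of such problems, indexed by $\varepsilon\to0$, with finite limits
$$\varepsilon\log N_a\to n_a,\qquad \varepsilon\log m_a\to c_a,\qquad \varepsilon/\tau_a\to q_a>0,$$
and with $m_0\to\infty$. Put
$$s_a=n_a+q_a,\qquad f_a=s_0-s_a=\lim\varepsilon\log(C_0/C_a).$$
We call group $a$ *under-corrected* if $f_a>0$ and *over-corrected* if $f_a<0$. Let $t_a=q_af_a$ if $f_a\ge0$, and $t_a=f_a/q_a$ otherwise. We assume:

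(A3) $\gamma_a:=c_0-c_a+\min\{n_0-n_a,\ q_a-q_0\}\ge0$ for all $a$.

(A4) $c_0+n_0<s_a$ for all $a$.

(A5) The numbers $t_0=0,t_1,\dots,t_M$ are distinct.

Condition (A3) makes group $0$ the head. It holds, for example, if the $m_a$ are comparable and group $0$ has the largest sizes and the highest temperature. Condition (A4) says that every $C_a$ is exponentially larger than $N$. Condition (A5) excludes coincidences.

**Theorem 3.** *Under (A3)–(A5), the cosine between the optimal centers of two distinct classes from groups $a$ and $b$ (possibly $a=b$) converges to $Q_{ab}$, where:*

*(Case 1)* $f_a,f_b>0$: $\quad Q_{ab}=\min\{f_b/q_a,\ f_a/q_b\}$.

*(Case 2)* $f_a,f_b<0$: $\quad Q_{ab}=\min\{|f_a|/q_a,\ |f_b|/q_b\}$.

*(Case 3)* $f_af_b\le0$: $\quad Q_{ab}=0$.

**Remark 2.** Let $\mathcal B$ be a standard two-sided Brownian motion. Put $X_a=\mathcal B(t_a)/q_a$ if $f_a>0$, and $X_a=\mathcal B(t_a)$ otherwise. Then $Q_{ab}=\mathbb E[X_aX_b]$. Within a group, the cosine is $\tau_a|\log(C_0/C_a)|+o(1)$. A deviation from (1) in either direction therefore pulls the classes of that group together.

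**Numerical Examples.** ImageNet-LT has $K=1000$, $N\approx115{,}800$ and class sizes from $5$ to $1280$, so $p<0.0111$. Yi et al. use $h=1024$ and $\tau_-=0.07$ for it. Schedule (1) then gives $\tau_+<0.1175$, $r<1.678$ and $\kappa<1.069$.

For $\delta=0.045$ we find $\sigma<0.025$ and $\tau_+\lambda<0.0012$. The left sides of (A1) and (A2) are below $0.0434$ and $1.2$, so both conditions hold. Hence **all pairs of optimal centers are within $2.6^\circ$ of a right angle**, whatever the intermediate class sizes are.

For the shared temperature $\tau=1$, the test succeeds with $\delta=0.03$ and $\sigma<0.1$. The skew of this dataset is thus nearly invisible at the temperature commonly fixed in theoretical work.

## 4 Method

### 4.1 Challenges in Temperature Adjustment

Two special cases of Theorem 3 describe schedules in use.

**Shared Temperature.** If all groups have temperature $\tau$, every tail group is under-corrected, and
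$$G_{kl}=\tau\log\frac{N_{\max}}{\max\{N_k,N_l\}}+o(1).$$

**Adjustment after Rebalancing.** Idealize FeatRecon by treating its synthetic features as free samples that equalize the class sizes. Its temperatures still increase with the original sizes. Every tail group is then over-corrected, and
$$1-G_{kl}=\frac{\max\{\tau_k,\tau_l\}}{\tau_+}+o(1).$$
The limiting distances form an ultrametric determined by the schedule alone. Two of the coldest classes meet at the angle $\arccos(1-\tau_-/\tau_+)$, which is only $60^\circ$ when $\tau_+=2\tau_-$.

FeatRecon allows confidence supports of radius $\frac12\arccos(-\frac1{K-1})>45^\circ$, relying on a regular simplex to separate them. In this limit, supports of that radius overlap.

### 4.2 The Logarithmic Schedule

Choose the tail temperature $\tau_-<1/\log\rho$ and set the other temperatures by (1), which removes the hyperparameter $\tau_+$. The counts in (1) should be those that enter the loss, including synthetic features. The temperatures then approach each other as the sizes are rebalanced, and coincide when rebalancing is complete.

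## 5 Conclusion

In the temperature-adjusted SC loss, adding one to a class's inverse temperature compensates for dividing its size by about $e$. Following this rule nearly restores the regular simplex without synthetic features. Departing from it at low temperature produces an explicit skew, even on balanced data.

## A Appendix A: Limitations

The results concern full-batch optima with free features. We ran no training experiments and make no claim about test accuracy. We do not know whether the factor $\sqrt K$ in the hypothesis of Theorem 1 can be removed. Theorem 3 is asymptotic, and it does not cover head temperatures high enough to violate (A4).

## B Appendix B

A *correlation matrix* is a positive semidefinite matrix with unit diagonal. For such a $K\times K$ matrix $G$, define
$$D_k=C_k+\sum_{l\ne k}N_le^{\beta_kG_{kl}},\qquad J(G)=\sum_kN_k\tau_k\log D_k,\qquad T_{kl}=\frac{e^{\beta_kG_{kl}}}{D_k}+\frac{e^{\beta_lG_{kl}}}{D_l}.$$
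These make sense for real $N_k>1$. The derivative of $J$ with respect to the pair $G_{kl}=G_{lk}$ is $N_kN_lT_{kl}>0$.

A positive vector $u$ is a *certificate* for $G$ if
$$T_{kl}=u_ku_l\quad(k\ne l)\qquad\text{and}\qquad Gv=0,\quad\text{where } v_k=\frac{N_ku_k}{\sum_lN_lu_l}.\tag{3}$$

### B.1 Proof of Proposition 1 and Theorem 1

#### B.1.1 Steps of Proof

Write $\beta_{\min}=1/\tau_+$ and $\beta_{\max}=1/\tau_-$. Given a certificate, put $\alpha_k=\log(u_k\sqrt{D_k/2})$. Call $G$ *controlled* if it has a certificate and
$$|G_{kl}|\le\delta\quad(k\ne l),\qquad |2\alpha_k|\le\beta_{\min}\delta\quad(\text{all }k).\tag{4}$$
We show that a controlled matrix has rank $K-1$ and satisfies (4) strictly. We then deform the balanced problem into the given one.

**Step 1: An almost linear equation.** Let $G$ be controlled, and put $b_{kl}=(\beta_k+\beta_l)/2$. Taking logarithms in (3) gives, for $k\ne l$,
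$$b_{kl}G_{kl}=\alpha_k+\alpha_l-\Lambda_{kl},\qquad \Lambda_{kl}=\log\cosh\frac{(\beta_k-\beta_l)G_{kl}-\log(D_k/D_l)}2.\tag{5}$$
Set $\Lambda_{kk}=0$. By (4), $|\log(D_k/D_l)|\le\sigma$. Since $\log\cosh x\le x^2/2$, we have $0\le\Lambda_{kl}\le\lambda$.

**Step 2: The rank is $K-1$.** We use the kernel argument familiar from Lyapunov inertia theorems (Ostrowski & Schneider, 1962). If $\dim\ker G\ge2$, there is $\xi\ne0$ with $G\xi=0$ and $\sum_k\xi_k=0$. Then
$$\sum_{k,l}\xi_k\xi_lb_{kl}G_{kl}=\sum_k\beta_k\xi_k(G\xi)_k=0.$$
By (5) and $\sum_k\xi_k=0$, the same sum equals
$$\sum_k(\beta_k-2\alpha_k)\xi_k^2-\sum_{k,l}\xi_k\xi_l\Big(\Lambda_{kl}-\frac\lambda2\Big)\ \ge\ \Big(\beta_{\min}(1-\delta)-\frac{K\lambda}2\Big)\|\xi\|_2^2.$$
This is positive by (A2), a contradiction. Since $Gv=0$, the rank is exactly $K-1$.

**Step 3: The bounds (4) are strict.** Put $S_k=\sum_lv_l/b_{kl}\ge1/\beta_{\max}$, and define probability vectors $\mu_k(l)=v_l/(b_{kl}S_k)$. Write $\mu_k(\alpha)=\sum_l\mu_k(l)\alpha_l$. Substituting (5) into $(Gv)_k=0$ gives
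$$\alpha_k+\mu_k(\alpha)=R_k:=\sum_l\mu_k(l)\Lambda_{kl}-\frac{v_k}{S_k}\Big(1-\frac{2\alpha_k}{\beta_k}\Big).\tag{6}$$
Hence $-\beta_{\max}(1+\delta)v_k\le R_k\le\lambda$.

Let $\alpha$ be largest at $i$ and smallest at $j$, and put $\omega=\alpha_i-\alpha_j$. For every $l$,
$$u_l/u_j=e^{\alpha_l-\alpha_j}\sqrt{D_j/D_l}\ge e^{-\sigma/2}.$$
Thus $v_j\le pe^{\sigma/2}$, and $R_j\ge-H$ with $H=\beta_{\max}(1+\delta)pe^{\sigma/2}$.

Next we apply Doeblin's contraction argument. The ratio $b_{jl}b_{il'}/(b_{il}b_{jl'})$ is monotone in each of its four inverse temperatures when the others are fixed. Checking the corners of $[\beta_{\min},\beta_{\max}]^4$ shows that it is at most $\kappa$. So $\mu_i(l)/\mu_j(l)$ varies with $l$ by a factor of at most $\kappa$. Its maximum is at least $1$, and therefore $\mu_i\ge\mu_j/\kappa$. It follows that $\mu_j(\alpha)-\mu_i(\alpha)\le(1-1/\kappa)\omega$.

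Subtracting (6) at $j$ from (6) at $i$ gives $\omega\le H+\lambda+(1-1/\kappa)\omega$, that is, $\omega\le\kappa(H+\lambda)$. Equation (6) also gives
$$2\alpha_i\le\lambda+\omega,\qquad 2\alpha_j\ge-H-\omega.$$
By these bounds and (5), all $|2\alpha_k|$ and all $|b_{kl}G_{kl}|$ with $k\ne l$ are at most $(1+\kappa)(H+\lambda)$. By (A1), this is less than $\beta_{\min}\delta$.

**Step 4: Deformation.** Let $\bar C$ be the mean of the $C_k$. For $t\in[0,1]$, set
$$N_k(t)=(1-t)\frac NK+tN_k,\qquad C_k(t)=(1-t)\bar C+tC_k,\qquad e^{\beta_k(t)}=\frac{C_k(t)}{N_k(t)-1}.$$
The total size stays $N$, while $N_k(t)\le N_{\max}$ and $C_k(t)\in[C_{\min},C_{\max}]$. Also $e^{\beta_k(t)}$ is a weighted mean of the $e^{\beta_l}$, so $\beta_k(t)\in[\beta_{\min},\beta_{\max}]$. Steps 1–3 therefore hold for every $t$ with the original constants.

The minimizer $G(t)$ of $J$ is continuous in $t$ by Lemma 1. Let $I$ be the set of $t$ at which it is controlled.

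- *$I$ contains $0$.* The regular simplex has a constant certificate, so it is optimal by Lemma 2. It has $2\alpha_k=-\beta_k(0)/(K-1)$, and (A1) gives $\delta>2r/K\ge r/(K-1)$.
- *$I$ is closed.* A certificate satisfies $u_k=\sqrt{T_{kl}T_{kl'}/T_{ll'}}$ for distinct $k,l,l'$. This expression is positive and continuous in $t$, so (3) and (4) pass to limits.
- *$I$ is open.* Near a point of $I$, the rank is at least $K-1$ by Step 2 and at most $K-1$ by Lemma 1. Lemma 2 supplies a certificate, and (4) persists by Step 3.

Hence $1\in I$. The kernel of $G(1)$ is spanned by the positive vector $v$, so the centers are affinely independent. This proves Proposition 1.

**Step 5: The logarithmic schedule.** Let $C_k=C$ and $\ell=\log(2K\rho)>2$. The value in Theorem 1 is $\delta=2r(1+\kappa)p\ge4p$. The hypothesis gives $\ell\delta\le\frac18$ and $\delta\le\frac1{16}$. Since $N\le2K\rho(N_{\min}-1)$, we have $N/C\le e^{\ell-\beta_{\max}}$.

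With $\phi(x)=\log(C+Ne^x)$,
$$\sigma=\phi(\beta_{\max}\delta)-\phi\big(-\beta_{\max}\delta+\log(1-p)\big).$$
Between these two points, $\phi'\le\min\{1,e^{\ell-\beta_{\max}/2}\}$. Moreover, $x\min\{1,e^{\ell-x/2}\}\le2\ell$ for all $x>0$. Thus $\sigma\le4\ell\delta+2p\le5\ell\delta$. Using $\beta_{\max}-\beta_{\min}=\log\rho\le\ell$, we obtain
$$\tau_+\lambda\le\frac{(6\ell\delta)^2}8\le\frac9{32K}<\frac p2,\qquad (1+\delta)e^{\sigma/2}\le\frac{17}{16}e^{5/16}<\frac32.$$
Both (A1) and (A2) follow, which proves Theorem 1. $\square$

#### B.1.2 Lemmas

**Lemma 1.** *$J$ has a unique minimizer among correlation matrices. It is singular and depends continuously on the sizes and temperatures. The minimizers of $\mathcal L$ are exactly the class-collapsed configurations whose centers have this Gram matrix.*

*Proof.* Since $C_k>0$, each $\log D_k$ is strictly convex in the off-diagonal entries of row $k$. So $J$ is strictly convex on a compact convex set, which gives existence, uniqueness and continuity. A positive definite matrix cannot be optimal, because slightly lowering an off-diagonal pair lowers $J$. The minimizer is therefore realizable in $\mathbb R^{K-1}$.

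Now take any configuration, with class means $\bar z_k$. For $i\in B_k$, let $\chi_i\le1$ be the mean of $\langle z_i,z_j\rangle$ over $j\in B_k\setminus\{i\}$. Jensen's inequality within each class gives
$$\mathcal L^{k,i}\ge\log\Big(N_k-1+\sum_{l\ne k}N_le^{\beta_k(\langle z_i,\bar z_l\rangle-\chi_i)}\Big).$$
Replacing $\chi_i$ by $1$ lowers the right side, strictly unless class $k$ is collapsed. Averaging over $i$ and using the convexity of log-sum-exp gives $\tau_-\mathcal L\ge J(G')-N$. Here $G'$ is the Gram matrix of the means with its diagonal raised to $1$, which is a correlation matrix. Equality holds exactly for collapsed configurations. $\square$

**Lemma 2.** *A correlation matrix with a certificate minimizes $J$. Conversely, a minimizer of rank $K-1$ has a certificate.*

*Proof.* Given a certificate, put $V_k=N_ku_k$. For any correlation matrix $G'$, convexity gives
$$J(G')-J(G)\ge\tfrac12V^\top(G'-G)V=\tfrac12V^\top G'V\ge0.$$

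Conversely, let $V$ span the kernel of the minimizer $G$. It has at least two nonzero entries, so $X\mapsto V^\top XV$ is a nonzero functional on symmetric matrices with zero diagonal. If $V^\top XV>0$, a Schur complement shows that $G+tX$ is positive definite for small $t>0$. Optimality then gives $\sum_{k<l}N_kN_lT_{kl}X_{kl}\ge0$.

A linear functional that is nonnegative on this open half-space is a nonnegative multiple of the one defining it. Hence $N_kN_lT_{kl}=cV_kV_l$ with $c\ge0$. As $T_{kl}>0$, we have $c>0$ and all $V_k$ share a strict sign. Take $u_k=\sqrt c\,|V_k|/N_k$. $\square$

### B.2 Proof of Theorem 2

Affine independence and Lemma 1 give rank $K-1$, so a certificate exists. Put $d=\delta/\tau_-$.

**First bound.** Let $x_k=1/W_k$. Both $D_k/W_k$ and $e^{\beta_kG_{kl}}$ lie in $[e^{-d},e^d]$. So $T_{kl}$ is within a factor $e^{2d}$ of $x_k+x_l$.

Choose distinct indices such that $x_i\le x_j$ are the two smallest values and $x_l\le x_k$ are the two largest. By (3), $T_{ik}T_{jl}=T_{ij}T_{kl}$. Hence
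$$e^{8d}\ge\frac{(x_i+x_k)(x_j+x_l)}{(x_i+x_j)(x_k+x_l)}\ge\frac{(x_j+x_l)^2}{4x_jx_l}=\cosh^2\frac\Omega2.$$
The second inequality holds because the fraction does not increase when $x_i$ is raised to $x_j$ and $x_k$ is lowered to $x_l$.

**Second bound.** Now let $j$ minimize $D_j$. For $k,l\ne j$ we have $u_l/u_k=T_{lj}/T_{kj}\le2e^{2d}$. Each row of $Gv=0$ gives $v_l\le\delta(1-v_l)$, so $v_l\le\delta/(1+\delta)$. Choose $k\ne j$ with $N_k/N\ge p_2$. Then
$$\frac1{1+\delta}\le\sum_{l\ne j}v_l=v_k\sum_{l\ne j}\frac{N_lu_l}{N_ku_k}\le\frac\delta{1+\delta}\cdot\frac{2e^{2d}}{p_2}.$$
If $\delta\le\tau_-/2$, then $e^{2d}\le e$, and so $\delta\ge p_2/(2e)$. $\square$

### B.3 Proof of Theorem 3

We construct a correlation matrix near the claimed limit that has a certificate. We use the Poincaré–Miranda theorem (Kulpa, 1997): a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $i$, its $i$-th component is nonpositive on the lower $i$-th face and nonnegative on the upper one.

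**Step 1: Properties of $Q$.** With $f^\pm=\max\{\pm f,0\}$, the three cases combine into
$$Q_{ab}=\min\Big\{\frac{f_a^-+f_b^+}{q_a},\ \frac{f_b^-+f_a^+}{q_b}\Big\}\ge0,\qquad Q_{0b}=0.$$
Brownian values at distinct nonzero times have a positive definite covariance. So $(Q_{ab})_{a,b\ge1}$ is positive definite by Remark 2 and (A5).

The definition of $\gamma_b$ can be written as $c_b+n_b+f_b^+=c_0+n_0-\gamma_b$. Therefore (A3) and (A4) give
$$c_b+n_b+q_aQ_{ab}\le c_0+n_0+f_a^-<\min\{s_0,s_a\}+f_a^-=s_a.\tag{7}$$
Taking $b=a$ shows that $Q_{aa}<1$.

**Step 2: A family of candidates.** The unknowns are real numbers $y,x_1,\dots,x_M$ and $\zeta_0,\dots,\zeta_M\in[1,2]$. Put $x_0=0$ and
$$\hat D_a=\zeta_aC_a,\qquad \varepsilon\log u_a=\frac{y-s_0}2+f_a^++x_a,\qquad w_a=\frac{m_aN_au_a}{m_0N_0u_0}.$$
Then $w_0=1$. For $a\ge1$, $w_a$ is an increasing function of $x_a$ alone, and $\varepsilon\log w_a=x_a-\gamma_a+o(1)$.

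Let $g_{ab}$ be the unique real solution of
$$e^{\beta_ag}/\hat D_a+e^{\beta_bg}/\hat D_b=u_au_b.\tag{8}$$
It is continuous in the unknowns. It lies within $\tau_+\log2$ of $\min\{\tau_a\log(\hat D_au_au_b),\ \tau_b\log(\hat D_bu_au_b)\}$. Also
$$\varepsilon\log(\hat D_au_au_b)=f_a^-+f_b^++y+x_a+x_b+o(1).$$
Consequently, uniformly for bounded unknowns,
$$g_{ab}=Q_{ab}+\theta_{ab}\cdot(y+x_a+x_b)+o(1),\tag{9}$$
where the factor $\theta_{ab}$ lies between $1/q_a$ and $1/q_b$.

We solve the following $2M+2$ equations, indexed by $a=0,\dots,M$:
$$E_a:=\zeta_a-1-\frac1{C_a}\sum_b(m_b-\mathbb 1_{a=b})N_be^{\beta_ag_{ab}}=0,$$
$$F_a:=\sum_bw_bg_{ab}+\frac{w_a(1-g_{aa})}{m_a}=0.$$

**Step 3: Signs on a box.** Fix a small $\eta>0$, and then take $\varepsilon$ small. Constants in $O(\cdot)$ do not depend on $\eta$ or $\varepsilon$.

For $a\ge1$, let $\bar x_a$ be the largest $x_a\le\eta^2$ for which $w_a\le\eta^3$. Then $\bar x_a=\min\{\eta^2,\gamma_a+o(1)\}\ge-o(1)$. Consider the box
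$$|y|\le\eta^4,\qquad -\eta^2\le x_a\le\bar x_a,\qquad 1\le\zeta_a\le2.$$
On it, $g_{ab}=Q_{ab}+O(\eta^2)$, and in particular $g_{aa}<1$.

- *Faces of $\zeta_a$.* By (7), the last term of $E_a$ tends to zero uniformly. So $E_a<0$ at $\zeta_a=1$ and $E_a>0$ at $\zeta_a=2$.
- *Faces of $y$.* Since $Q_{0b}=0$ and $m_0\to\infty$, we have $F_0=y/q_0+O(\eta^5)+o(1)$. This has the sign of $y$ at $y=\pm\eta^4$.
- *Faces of $x_a$.* By (9), $F_a=\theta_{a0}x_a+O(\eta^3)+o(1)$, which has the sign of $x_a$ on any face $x_a=\pm\eta^2$. If instead $\bar x_a<\eta^2$, then $w_a=\eta^3$ and $x_a\ge-o(1)$ on the upper face. Since $Q$ has nonnegative entries and $g_{aa}<1$, on that face
$$F_a\ge\eta^3Q_{aa}-O(\eta^4)-o(1)>0.$$

The Poincaré–Miranda theorem gives a common zero of all $E_a$ and $F_a$.

**Step 4: The candidate is optimal.** Let $G$ have unit diagonal and entry $g_{ab}$ for distinct classes from groups $a$ and $b$. Give each class of group $a$ the value $u_a$. The equations $E_a=0$ say that $\hat D_a$ is the true denominator of these classes, so (8) is the first part of (3). The equations $F_a=0$ say that $Gv=0$.

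It remains to show that $G$ is positive semidefinite. On vectors supported in group $a$ with zero sum, $G$ acts as the scalar $1-g_{aa}>0$. The orthogonal complement of all these vectors consists of the vectors that are constant on groups. There, in terms of the group sums, the quadratic form has the matrix
$$\hat G_{ab}=g_{ab}+\mathbb 1_{a=b}(1-g_{aa})/m_a.$$
We have $\hat Gw=0$ with $w_0=1$, and the block with $a,b\ge1$ is positive definite for small $\eta$ by Step 1. Every vector is a multiple of $w$ plus a vector whose coordinate $0$ vanishes. Hence $\hat G$, and therefore $G$, is positive semidefinite.

By Lemmas 1 and 2, $G$ is the optimal Gram matrix. Its off-diagonal entries are within $O(\eta^2)$ of the corresponding $Q_{ab}$ for all small $\varepsilon$. Since $\eta$ can be taken arbitrarily small, the theorem follows. $\square$
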